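# Short Stability Proofs for Sparse Diffusion Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives short proofs of the mean and mean-square stability of the sparse diffusion LMS strategy of Di Lorenzo and Sayed. Each proof applies the triangle inequality once, in a norm in which the unregularized recursion contracts. We recover the original bias formula and bias bound. We also obtain an explicit mean-square bound, for all admissible combination matrices and without a small step-size approximation. The original theorems further assert that the error moments have limits. A two-node example shows that this assertion is false as stated, however small the step-sizes are. We prove it under an added condition that covers Gaussian data with a nonsingular data-sharing matrix.

## I. Introduction

A network of $N$ nodes must estimate a sparse vector $w^o$ from streaming linear measurements, with each node talking only to its neighbors. Diffusion LMS [2], [3] alternates local stochastic-gradient steps with local averaging. Di Lorenzo and Sayed [1] added to it the subgradient of a sparsity-promoting penalty. Their main result is the mean-square stability of this strategy [1, Theorem 2]. It incorporates their theorem on the mean error and the bias [1, Theorem 1], so we treat both.

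The proof in [1] first expands the mean error into a series. It then derives and vectorizes a variance relation, and uses the mean analysis to bound the correlation between the error and the subgradient. The resulting inequality is turned into an equality through auxiliary coefficients, and a second series is summed in a specially chosen matrix norm. The series method reappears for proximal multitask networks in [4]. More general costs are treated in [5] (smooth) and in [6], [7] (non-smooth), for sufficiently small step-sizes. The subgradient analysis in [7] requires a strongly connected network and uses a Jordan decomposition of the combination matrix.

Most of the work in [1] comes from expanding the square of the error, and this expansion can be avoided. In a suitable root-mean-square norm the linear part of the recursion contracts, while the noise and the subgradient form an input of bounded size. The triangle inequality then gives stability, whatever the correlation between input and error. The ingredients are classical: the block maximum norm [1], [3], the Lyapunov equation for systems with random coefficients (see, e.g., [8]), and $L_p$-norm bounds for adaptive filters [9].

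The theorems of [1] claim both that the error moments stay bounded and that they converge. **The convergence claim is false under the hypotheses of [1]**, so it can only be proved with an added assumption. For that purpose we view the iterates as a Markov chain. This was done in [10] for smooth decentralized problems, and in [11] for non-smooth single-agent problems under an assumed lower bound on the density of the gradient noise. Here we derive the required lower bound from the data model and then follow the contraction argument of Hairer and Mattingly [12], which we give in full.

The contributions are thus: (a) short proofs of every assertion of the two theorems other than the existence of limits, under the original hypotheses; (b) a counterexample to the existence of limits; and (c) a self-contained proof that the limits exist for nondegenerate data.

Section II recalls the algorithm, Section III states the results, Section IV presents the counterexample, and Section V concludes. The proofs are in the appendices, and they use no result from [1].

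**Notation:** Random quantities are in boldface, and $^*$ denotes conjugate transposition. The data and the estimates are either all real or all complex. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\|x\|_\Sigma^2=x^*\Sigma x$. For $x=\mathrm{col}\{x_1,\ldots,x_N\}$, we write $\|x\|_{b,\infty}=\max_k\|x_k\|$. A linear map is *stable* if its spectral radius $\rho(\cdot)$ is less than one.

## II. Sparse Estimation Over Adaptive Networks

At time $i$, node $k$ observes a $1\times M$ regressor $\boldsymbol u_{k,i}$ and the scalar

$$\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^o+\boldsymbol v_k(i).\tag{1}$$

The noises $\boldsymbol v_k(i)$ have zero mean and variances $\sigma_{v,k}^2$. They are independent of each other and of the regressors.

### A. Diffusion Strategy

Let $A=[a_{l,k}]$ and $C=[c_{l,k}]$ be nonnegative $N\times N$ matrices, with zero entries between non-neighbors, such that

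$$A^T\mathbf 1=\mathbf 1,\qquad C\mathbf 1=\mathbf 1,\qquad c_{k,k}>0.\tag{2}$$

Given step-sizes $\mu_k>0$, a parameter $\gamma>0$ and arbitrary initial vectors $w_{k,-1}$, the adapt-then-combine strategy of [1] computes, for $i\ge0$,

$$\begin{aligned}
\boldsymbol\psi_{k,i}&=\boldsymbol w_{k,i-1}+\mu_k\sum_{l}c_{l,k}\boldsymbol u_{l,i}^*\big[\boldsymbol d_l(i)-\boldsymbol u_{l,i}\boldsymbol w_{k,i-1}\big]-\mu_k\gamma\,\partial f(\boldsymbol w_{k,i-1}),\\
\boldsymbol w_{k,i}&=\sum_l a_{l,k}\boldsymbol\psi_{l,i}.
\end{aligned}\tag{3}$$

### B. Regularization

The analysis in [1] rests on a finite bound $\partial f_{\max}$ for the subgradient. We need nothing more. Throughout, $\partial f$ is any Borel map with

$$\|\partial f(w)\|\le\partial f_{\max}.$$

The zero-attracting update, with entries $\mathrm{sign}(w_m)$, has $\partial f_{\max}=\sqrt M$. The reweighted update, with entries $\mathrm{sign}(w_m)/(\varepsilon+|w_m|)$, has $\partial f_{\max}=\sqrt M/\varepsilon$. Theorems 1 and 2 below use the bound only along the iterates.

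## III. Stability Analysis

Let $\boldsymbol w_i$, $\tilde{\boldsymbol w}_i$ and $\partial f(\boldsymbol w_i)$ stack the vectors $\boldsymbol w_{k,i}$, $\tilde{\boldsymbol w}_{k,i}=w^o-\boldsymbol w_{k,i}$ and $\partial f(\boldsymbol w_{k,i})$, respectively. Define

$$\mathcal A=A\otimes I_M,\qquad\mathcal C=C\otimes I_M,\qquad\mathcal M=\mathrm{diag}\{\mu_kI_M\},$$

$$\boldsymbol D_{k,i}=\sum_lc_{l,k}\boldsymbol u_{l,i}^*\boldsymbol u_{l,i},\qquad\boldsymbol D_i=\mathrm{diag}\{\boldsymbol D_{k,i}\},\qquad\boldsymbol g_i=\mathcal C^T\mathrm{col}\{\boldsymbol u_{k,i}^*\boldsymbol v_k(i)\}.$$

Substituting (1) into (3) gives

$$\boxed{\tilde{\boldsymbol w}_i=\boldsymbol B_i\tilde{\boldsymbol w}_{i-1}+\mathcal A^T\mathcal M\big[\gamma\,\partial f(\boldsymbol w_{i-1})-\boldsymbol g_i\big],\qquad\boldsymbol B_i=\mathcal A^T(I-\mathcal M\boldsymbol D_i).}\tag{4}$$

**Assumption 1 (Independent regressors).** *The regressors are independent over time and space, with $R_{u,k}=\mathbb E\,\boldsymbol u_{k,i}^*\boldsymbol u_{k,i}>0$.*

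This is the independence assumption of [1]. It makes $\boldsymbol B_i$ independent of $\tilde{\boldsymbol w}_{i-1}$.

### A. Stability in the Mean

Write $R_k=\sum_lc_{l,k}R_{u,l}>0$, $\mathcal D=\mathrm{diag}\{R_k\}$, $\mathcal B=\mathcal A^T(I-\mathcal M\mathcal D)$ and $\mu_{\max}=\max_k\mu_k$.

**Theorem 1 (Stability in the mean).** *Let (1), (2) and Assumption 1 hold, and let*

$$0<\mu_k<2/\lambda_{\max}(R_k),\qquad k=1,\ldots,N.\tag{5}$$

*Then $\delta=\rho(I-\mathcal M\mathcal D)<1$ and, for every initial condition and every $i\ge0$,*

$$\|\mathbb E\tilde{\boldsymbol w}_i\|_{b,\infty}\le\delta^{i+1}\|\tilde w_{-1}\|_{b,\infty}+\frac{\gamma\,\mu_{\max}\,\partial f_{\max}}{1-\delta}.\tag{6}$$

*With $\mathcal K=(I-\mathcal B)^{-1}\mathcal A^T\mathcal M$, the bias is*

$$\lim_{i\to\infty}\mathbb E\tilde{\boldsymbol w}_i=\lim_{i\to\infty}\gamma\,\mathcal K\,\mathbb E\,\partial f(\boldsymbol w_i),\tag{7}$$

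*where each limit exists if the other does. In all cases, the same relation holds for time averages:*

$$\frac1n\sum_{i=0}^{n-1}\mathbb E\tilde{\boldsymbol w}_i=\gamma\,\mathcal K\cdot\frac1n\sum_{i=0}^{n-1}\mathbb E\,\partial f(\boldsymbol w_i)+O(1/n).\tag{8}$$

**Proof.** See Appendix A. ∎

The last term in (6) is exactly the bias bound of [1].

### B. Stability in Mean-Square

Consider the linear map

$$\mathcal F(\Sigma)=\mathbb E\,\boldsymbol B_i^*\Sigma\boldsymbol B_i.\tag{9}$$

The matrix called $\mathcal F$ in [1] represents this map on $\mathrm{vec}(\Sigma)$, so the two have the same eigenvalues. As in [1], any hypothesis on $\mathcal F$ presupposes that (9) is finite and does not depend on $i$. When $\mathcal F$ is stable, we set

$$P=\sum_{n=0}^\infty\mathcal F^n(I),\qquad r=\sqrt{1-\frac1{\lambda_{\max}(P)}},\qquad b=\|P^{1/2}\mathcal A^T\mathcal M\|\left(\gamma\sqrt N\,\partial f_{\max}+\sqrt{\mathrm{Tr}\,\mathcal G}\right),\tag{10}$$

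where $\mathcal G=\mathbb E\,\boldsymbol g_i\boldsymbol g_i^*=\mathcal C^T\mathrm{diag}\{\sigma_{v,k}^2R_{u,k}\}\,\mathcal C$.

**Theorem 2 (Mean-square stability).** *Let (1), (2) and Assumption 1 hold, and let $\mathcal F$ be stable. Then $0\le r<1$ and, for every initial condition and every $i\ge0$,*

$$\boxed{\big(\mathbb E\|\tilde{\boldsymbol w}_i\|^2\big)^{1/2}\le r^{i+1}\|\tilde w_{-1}\|_P+\frac b{1-r}.}\tag{11}$$

**Proof.** See Appendix B. ∎

Theorem 2 of [1] also assumes (5) and sufficiently small step-sizes. Neither is used here, and the proof does not depend on Theorem 1.

**Remark 1:** In [1], the stability of $\mathcal F$ for small step-sizes is argued by an approximation. A node-by-node convexity bound, as in [5], makes it exact. Suppose the regressors have finite, time-invariant fourth-order moments and

$$\mu_k\,\mathbb E\boldsymbol D_{k,i}^2<2R_k,\qquad k=1,\ldots,N.\tag{12}$$

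Then $\kappa=\max_k\|\mathbb E(I-\mu_k\boldsymbol D_{k,i})^2\|<1$. For $\boldsymbol x_n=\boldsymbol B_n\cdots\boldsymbol B_1x$, independence and the convexity of $\|\cdot\|^2$ give

$$\max_k\mathbb E\|\boldsymbol x_{k,n}\|^2\le\kappa\max_k\mathbb E\|\boldsymbol x_{k,n-1}\|^2.$$

Hence $x^*\mathcal F^n(I)x=\mathbb E\|\boldsymbol x_n\|^2\to0$ for all $x$. Since $\mathcal F$ preserves the order of Hermitian matrices, $\mathcal F^n(\Sigma)\to0$ for all Hermitian $\Sigma$, and by linearity for all $\Sigma$. Thus $\mathcal F$ is stable. ∎

### C. Existence of the Steady State

Section IV shows that the preceding hypotheses do not make the moments converge. The following condition is enough.

**Assumption 2 (Nondegenerate data).** *The matrix $C$ is nonsingular, and the distributions of $\boldsymbol u_{k,i}$ and $\boldsymbol v_k(i)$ do not depend on $i$. Each regressor has a density that is bounded below by a positive constant near the origin. Each noise is unbounded, i.e., $\mathrm{Prob}\{|\boldsymbol v_k(i)|>T\}>0$ for all $T$.*

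For example, nondegenerate Gaussian regressors and noises with $C=I$ satisfy this assumption. It places no restriction on $A$.

**Theorem 3 (Convergence).** *Add Assumption 2 to the hypotheses of Theorem 2. Let $\varphi$ be a Borel function such that $\varphi(x)/(1+\|x\|^2)$ is bounded. Then $\mathbb E\,\varphi(\tilde{\boldsymbol w}_i)$ converges at a geometric rate to a limit that does not depend on the initial condition.*

**Proof.** See Appendix C. ∎

Since $\varphi$ may be discontinuous, the theorem covers $\mathbb E\,\partial f(\boldsymbol w_i)$ as well as $\mathbb E\tilde{\boldsymbol w}_i$ and $\mathbb E\|\tilde{\boldsymbol w}_i\|_\Sigma^2$. It also covers the subgradient terms $\alpha_{\Sigma,i}$ and $\beta_{\Sigma,i}$, whose limits enter the mean-square deviation formulas of [1].

## IV. A Stable Network Without a Steady State

It is well known that a noiseless subgradient iteration with constant step-size can jump back and forth across the kink of $|w|$. In the example below, a second node absorbs the noise. The oscillation therefore survives at a fixed noise level, for arbitrarily small step-sizes.

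Take $N=2$, $M=1$, $f(w)=|w|$, any $\gamma>0$, and $w^o=0.02\gamma$. Let the regressors be independent equiprobable signs $\pm1$, and let the noises be uniform on $[-0.01\gamma,0.01\gamma]$. Let $C$ be any doubly stochastic matrix with positive diagonal, and choose

$$A^T=\begin{bmatrix}0.5&0.5\\0.1&0.9\end{bmatrix},\qquad\mu_1=\mu,\qquad\mu_2=\mu/10,\qquad w_{1,-1}=w_{2,-1}=0.$$

**Proposition 1 (Persistent oscillation).** *For every $0<\mu\le0.03$, condition (5) holds and $\mathcal F$ is stable. Nevertheless, with probability one,*

$$0.1\,\mu\gamma\le(-1)^i\,\boldsymbol w_{1,i}\le0.6\,\mu\gamma\qquad\text{for all }i\ge1,\tag{13}$$

*and neither $\mathbb E\tilde{\boldsymbol w}_{1,i}$ nor $\mathbb E|\tilde{\boldsymbol w}_{1,i}|^2$ converges.*

**Proof.** See Appendix D. ∎

**Remark 2:** The appendices of [1] apply the comparison test to sums such as $\sum_{n<i}\mathcal B^nb_{i-n}$, where $\{b_j\}$ is a bounded sequence. The terms change with $i$, so the test shows that the sums are bounded but not that they converge as $i\to\infty$. In addition, [1, Appendix B] bounds a correlation $\mathbb E\,\boldsymbol c^T\tilde{\boldsymbol w}$, with $\boldsymbol c$ bounded, by a multiple of the mean error. Such a bound fails when $\tilde{\boldsymbol w}$ is symmetric and $\boldsymbol c=\mathrm{sign}(\tilde{\boldsymbol w})$. This correlation never arises in our proof of Theorem 2. ∎

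## V. Conclusion

The stability of sparse diffusion LMS, in the mean and in mean-square, follows from one-step norm inequalities under the original hypotheses. Convergence of the moments is a separate property, which fails in general and holds under Assumption 2 when $\mathcal F$ is stable. We do not claim that this condition is necessary. In particular, for Gaussian data we leave open whether the limits exist when $C$ is singular, and whether the mean converges when (5) holds but $\mathcal F$ is unstable. Theorem 1 applies in both cases, and Theorem 2 applies in the first.

## Appendix A: Proof of Theorem 1

Put $m_i=\mathbb E\tilde{\boldsymbol w}_i$ and $s_i=\mathbb E\,\partial f(\boldsymbol w_i)$. Taking expectations in (4) gives

$$m_{i+1}=\mathcal Bm_i+\gamma\mathcal A^T\mathcal Ms_i.\tag{14}$$

By (5), the Hermitian blocks $I-\mu_kR_k$ have norm at most $\delta<1$. Each block of $\mathcal A^Tx$ is a convex combination of blocks of $x$. Therefore $\|\mathcal Bx\|_{b,\infty}\le\delta\|x\|_{b,\infty}$, the matrix $I-\mathcal B$ is invertible, and

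$$\|m_{i+1}\|_{b,\infty}\le\delta\|m_i\|_{b,\infty}+\gamma\,\mu_{\max}\,\partial f_{\max}.$$

Iterating gives (6). Next, rewrite (14) as

$$m_i-\gamma\mathcal Ks_i=(I-\mathcal B)^{-1}(m_i-m_{i+1}).$$

The right side telescopes, which gives (8). It tends to zero if $m_i$ converges, which gives (7) in that case. Conversely, suppose $\gamma\mathcal Ks_i\to m$. By (14), the bounded sequence $\Delta_i=\|m_i-m\|_{b,\infty}$ satisfies $\Delta_{i+1}\le\delta\Delta_i+o(1)$. Hence $\limsup\Delta_i=0$. ∎

## Appendix B: Proof of Theorem 2

The series defining $P$ converges because $\mathcal F$ is stable. Its terms are nonnegative-definite, so $P\ge I$ and $0\le r<1$. Moreover,

$$\mathcal F(P)=P-I\le r^2P.$$

Let $e_i=(\mathbb E\|\tilde{\boldsymbol w}_i\|_P^2)^{1/2}$. Since $\boldsymbol B_i$ is independent of $\tilde{\boldsymbol w}_{i-1}$,

$$\mathbb E\|\boldsymbol B_i\tilde{\boldsymbol w}_{i-1}\|_P^2=\mathbb E\|\tilde{\boldsymbol w}_{i-1}\|_{\mathcal F(P)}^2\le r^2e_{i-1}^2.$$

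In the norm $(\mathbb E\|\cdot\|_P^2)^{1/2}$, the first term on the right of (4) is thus at most $re_{i-1}$. The second is at most $b$, by (10). The triangle inequality gives

$$e_i\le r\,e_{i-1}+b.\tag{15}$$

Iterating (15) and using $P\ge I$ gives (11). ∎

## Appendix C: Proof of Theorem 3

The errors form a time-homogeneous Markov chain. Let $Q_x$ be the distribution of $\tilde{\boldsymbol w}_i$ given $\tilde{\boldsymbol w}_{i-1}=x$. Put $V(x)=\|x\|_P^2$ and $K=b^2/(1-r)>0$. By (15) and the convexity of the square,

$$\int V\,dQ_x\le\big(r\sqrt{V(x)}+b\big)^2\le rV(x)+K.\tag{16}$$

Let $\mathcal X$ be the bounded set $\{x:(1-r)V(x)\le6K\}$.

*Step 1: Overlap.* We find $\eta>0$ and a probability measure $\pi$ such that

$$Q_x\ge\eta\,\pi\qquad\text{for all }x\in\mathcal X.\tag{17}$$

The idea is that a large noise combined with a small regressor acts almost like additive noise with a density.

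Condition on nonzero noise values $v_1,\ldots,v_N$ at time $i$, and use the variables $z_k=u_{k,i}^*v_k$ in place of the regressors. With $z=\mathrm{col}\{z_k\}$, recursion (4) reads

$$\tilde w_i=-\mathcal A^T\mathcal M\mathcal C^TH(z),\qquad H(z)=z+q(z)-a,$$

where

$$q(z)=(\mathcal C^T)^{-1}\mathrm{col}\Big\{\sum_l\frac{c_{l,k}}{|v_l|^2}\,z_lz_l^*x_k\Big\}_{k=1}^N,\qquad a=(\mathcal C^T)^{-1}\big[\mathcal M^{-1}x+\gamma\,\partial f(\mathbf 1\otimes w^o-x)\big].$$

Choose $R$ so that $1+\|a\|\le R/2$ for all $x\in\mathcal X$, and let $Z=\{z:\|z\|\le R\}$. Then choose $T$ so large that, whenever $x\in\mathcal X$ and all $|v_k|\ge T$:

- the quadratic map $q$ is $\tfrac12$-Lipschitz on $Z$;
- the regressors corresponding to $z\in Z$, whose norms are at most $R/T$, lie where their densities are bounded below.

By Assumption 2, the event $\mathcal E=\{T\le|\boldsymbol v_k(i)|\le T'\text{ for all }k\}$ has positive probability for some finite $T'$. For noise values in $\mathcal E$, the conditional density of $\boldsymbol z$ on $Z$ is at least a fixed constant $p>0$.

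Fix such noise values and $x\in\mathcal X$. If $\|y\|\le1$, then $z\mapsto y+a-q(z)$ is a contraction of $Z$ into itself, because $q(0)=0$. Its fixed point solves $H(z)=y$, so $H(Z)$ contains the unit ball. Also, $H$ is $2$-Lipschitz on $Z$, so it enlarges volumes by at most $2^d$, where $d$ is the real dimension of $z$. Every Borel subset $Y$ of the unit ball therefore satisfies

$$\mathrm{Prob}\{H(\boldsymbol z)\in Y\mid v_1,\ldots,v_N\}\ge p\,\mathrm{vol}\big(Z\cap H^{-1}(Y)\big)\ge p\,2^{-d}\,\mathrm{vol}(Y).$$

Integrating over $\mathcal E$ proves (17), with $\pi$ the image under $-\mathcal A^T\mathcal M\mathcal C^T$ of the uniform distribution on the unit ball.

*Step 2: Contraction.* This step is the argument of [12], written for measures. Put $L=3K/(2\eta)$ and, for a signed measure $\nu$, define $\|\nu\|_\star=\int(L+V)\,d|\nu|$. Given $x$ and $x'$, let $S=V(x)+V(x')$, and let $\tau\le2$ be the total mass of $|Q_x-Q_{x'}|$. By (16),

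$$\|Q_x-Q_{x'}\|_\star\le L\tau+rS+2K.$$

If $(1-r)S\le6K$, then $x,x'\in\mathcal X$, and (17) gives $L\tau\le L(2-2\eta)=2L-3K$. Otherwise, $3K\le(1-r)S/2$. In both cases,

$$\|Q_x-Q_{x'}\|_\star\le2L-K+\frac{1+r}2S\le\theta\,(2L+S),\qquad\theta=\max\Big\{1-\frac\eta3,\ \frac{1+r}2\Big\}<1.\tag{18}$$

Let $\nu\ne0$ have total mass zero, so that its positive and negative parts $\nu^\pm$ have the same mass $h$. Then

$$\nu Q\triangleq\int Q_x\,\nu(dx)=\frac1h\iint(Q_x-Q_{x'})\,\nu^+(dx)\,\nu^-(dx'),$$

and integrating (18) gives $\|\nu Q\|_\star\le\theta\|\nu\|_\star$.

The distributions $\nu_i$ of $\tilde{\boldsymbol w}_i$ thus satisfy

$$\|\nu_i-\nu_{i-1}\|_\star\le\theta^i\|\nu_0-\nu_{-1}\|_\star,$$

and the right side is finite by (16). Since $|\varphi|$ is at most a multiple of $L+V$, the increments of $\mathbb E\,\varphi(\tilde{\boldsymbol w}_i)$ are $O(\theta^i)$, so the sequence converges geometrically. Applying the contraction to the difference between the distributions of two runs shows that the limit does not depend on the initial condition. ∎

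## Appendix D: Proof of Proposition 1

Here $\boldsymbol D_{k,i}=R_k=1$. Hence (5) and (12) hold, and $\mathcal F$ is stable by Remark 1.

Fix a realization and a time $i$. Let $y_k$, $t_k$ and $y_k'$ denote $w_{k,i-1}$, $\psi_{k,i}$ and $w_{k,i}$, each divided by $\mu\gamma$. Put

$$\xi_k=\frac1\gamma\Big(w^o+\sum_lc_{l,k}u_{l,i}v_l(i)\Big)\in[0.01,\,0.03].$$

Then (3) becomes

$$\begin{aligned}
t_1&=y_1-\mathrm{sign}(y_1)+(\xi_1-\mu y_1),&\qquad y_1'&=0.5\,t_1+0.5\,t_2,\\
t_2&=y_2-0.1\,\mathrm{sign}(y_2)+0.1\,(\xi_2-\mu y_2),&\qquad y_2'&=0.1\,t_1+0.9\,t_2.
\end{aligned}$$

Suppose that

$$0<|y_1|\le0.6,\qquad|y_2|\le0.2.\tag{19}$$

Then $|\xi_k-\mu y_k|\le0.05$. It follows that $-\mathrm{sign}(y_1)\,t_1\in[0.35,\,1.05]$ and $|t_2|\le0.105$. Consequently,

$$-\mathrm{sign}(y_1)\,y_1'\in[0.1225,\,0.5775],\qquad|y_2'|\le0.1995.$$

So (19) is preserved, and the estimate at node 1 changes sign. At $i=0$ we have $t_1=\xi_1$ and $t_2=0.1\,\xi_2$, so the first iterate satisfies (19) and is positive at node 1. Induction gives (13).

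Finally, $0.6\,\mu\gamma<w^o$. Hence (13) gives

$$0<\tilde{\boldsymbol w}_{1,i}\le w^o-0.1\,\mu\gamma\quad\text{for even }i\ge2,\qquad\tilde{\boldsymbol w}_{1,i}\ge w^o+0.1\,\mu\gamma\quad\text{for odd }i\ge1.$$

Neither the mean nor the mean square of $\tilde{\boldsymbol w}_{1,i}$ can therefore converge. ∎
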